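\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\CPE}{\mathrm{CPE}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{The worst-case predictive error of stacking linear models in $\mathcal{M}$-open settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stacking is often recommended for $\mathcal M$-open problems, in which no distribution is assumed to generate the data, yet its usual justifications assume one. We find how well it predicts an arbitrary bounded data stream. The models are Gaussian linear models with bounded features and any fixed dimensions, the loss is squared error, and the leave-one-out weights are recomputed after each observation. Suppose one model on the list has long-run average error at most $\eps$. If the weights are non-negative and sum to one, the largest possible upper limit of the average error of stacking is $(4/\pi^2+o(1))\,\eps(\log\log(1/\eps))^2$ as $\eps\to0$ for two models. It has exact order $J\sqrt\eps$ for $J$ models when $3\le J\le\eps^{-1/2}$. If either constraint is dropped it is infinite, already for two models.

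The lower bounds use a fixed model list and finitely many design points. They persist, for excess risk, when the responses are a fixed function plus i.i.d.\ noise. Hence, with a deterministic design, stacking need not be asymptotically Bayes in an $\mathcal M$-complete problem, even on average over sample sizes.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Stacking \citep{wolpert,breiman} combines the predictors of $J$ models with weights chosen by cross-validation. Let $\hat f_{j,n}$ be the predictor that model $j$ forms from $(x_1,y_1),\ldots,(x_n,y_n)$, and let $\hat f_{j,n,-i}$ be the one it forms without the $i$-th pair. Given a set $W$ of permitted weights, stacking finds
\begin{equation}\label{stack}
\hat w_n\in\arg\min_{w\in W}\sum_{i=1}^n\Big(y_i-\sum_{j=1}^Jw_j\hat f_{j,n,-i}(x_i)\Big)^2
\end{equation}
and predicts $y_{n+1}$ by $\hat y_{n+1}=\sum_j\hat w_{j,n}\hat f_{j,n}(x_{n+1})$. We call the weights \emph{convex} when they are required to be non-negative and to sum to one.

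Following \citet{bernardo} and \citet{clyde}, \citet{le} argued that, for deterministic design points, stacking is asymptotically the Bayes action in $\mathcal M$-complete problems, where a true model exists outside the list. They recommended removing both constraints on the weights. They also defined $\mathcal M$-open problems strictly, as those with no true model at all. They applied stacking to such a problem, while noting that their modes of convergence have no meaning there. Other theory for stacking, such as \citet{hansen}, \citet{yao} and \citet{zulj}, likewise assumes a distribution for the data. For a recent comparison of weight constraints, see \citet{zou}.

There is a criterion that needs no distribution, namely the cumulative predictive error \citep{dawid,chanda}. For stacking and for model $j$ it is
$$
\CPE_N=\frac1N\sum_{n=1}^N(y_n-\hat y_n)^2,\qquad
\CPE_{j,N}=\frac1N\sum_{n=1}^N\big(y_n-\hat f_{j,n-1}(x_n)\big)^2 .
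$$
We ask how far the justification of stacking extends under this criterion.

A \emph{stream} is any sequence $(x_n,y_n)$ with $|y_n|\le1$. Model $j$ is $Y=\phi_j(x)'\theta+N(0,\sigma_j^2)$ with prior $\theta\sim N(0,\sigma_j^2I)$, where $\phi_j(x)\in\mathbb R^{d_j}$ is bounded along the stream. Any other centered Gaussian prior reduces to this one by a linear change of features. We stack the Bayes predictors $\hat f_{j,n}(x)=\phi_j(x)'\theta_{j,n}$, where $\theta_{j,n}$ is the posterior mean. Define
$$
\Phi_J(\eps;W)=\sup\Big\{\limsup_{N\to\infty}\CPE_N:\ \limsup_{N\to\infty}\CPE_{1,N}\le\eps\Big\}.
$$
The supremum is over streams, lists of $J$ such models, and choices of minimizer in \eqref{stack}. The list, and so each $d_j$, stays fixed as $N\to\infty$. For convex weights we write $\Phi_J(\eps)$.

One might expect $\Phi_J(\eps)\le\eps$, because other rules achieve this. Clip the $J$ predictions to $[-1,1]$ and give model $j$ a weight proportional to $\exp(-\frac18\times\text{its past squared error})$. This form of Bayes model averaging has error at most $\min_j\CPE_{j,N}+8\log J/N$ on every stream \citep[Sec.~3.3]{cesa}. If the models are fixed bounded forecasts, convex stacking is the follow-the-leader rule, which has logarithmic regret for squared error \citep{hazan}. The closest recent work, \citet{waxman}, gives regret bounds for a form of stacking that fits its weights to the models' past one-step forecasts. None of these results covers \eqref{stack}, in which all past residuals are revised each time the models are refitted. To our knowledge no bound in either direction was available for that rule.

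We prove three results.
\begin{enumerate}
\item For two models and convex weights,
$$\Phi_2(\eps)=\Big(\frac4{\pi^2}+o(1)\Big)\,\eps\,\Big(\log\log\frac1\eps\Big)^2\quad\text{as }\eps\to0 .$$
\item For $J\ge3$ models, convex weights and $0<\eps\le1$,
$$10^{-5}\min(1,J\sqrt\eps)\le\Phi_J(\eps)\le4J\sqrt\eps .$$
\item For $J\ge2$ and $0<\eps\le1$, $\Phi_J(\eps;W)=\infty$ if the weights are unconstrained, are only non-negative, or only sum to a given $m\ne2$.
\end{enumerate}
So convex stacking does have an $\mathcal M$-open guarantee, but its error is not within any constant factor of the best model's. Each of the two constraints is needed for the guarantee.

The upper bounds are in Section \ref{upper} and the matching streams are in Section \ref{lower}. Section \ref{constraints} treats the other weight sets and the $\mathcal M$-complete case. Section \ref{discussion} describes the limits of the results. Routine proofs are in the Appendix.

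\section{Bounding cumulative predictive error}\label{upper}

Fix a model and omit the index $j$. Let $X_n$ have rows $\phi(x_i)'$ for $i\le n$, let $y_{1:n}=(y_1,\ldots,y_n)'$, and put
$$
A_n=I+X_n'X_n,\qquad h_n=\phi(x_n)'A_{n-1}^{-1}\phi(x_n),\qquad e_n=y_n-\hat f_{n-1}(x_n).
$$
Let $r_n=y_{1:n}-X_n\theta_n$, and let $\tilde r_n$ be the vector of leave-one-out residuals. Padding with zeros, regard these vectors as elements of the second summand of $\mathbb R^d\oplus\ell^2$. Define $\rho_n=(-\theta_n,r_n)$ and $L_n=\|\rho_n\|^2$, with $\rho_0=0$.

Part (a) of the next lemma is classical. It is the orthogonality of recursive residuals \citep{brown}, together with an identity for ridge regression \citep{azoury,zhdanov}.

\begin{lem}\label{resid}
On every stream the following hold.
\begin{description}
\item (a) For $k\le n$, $\langle\rho_k,\rho_n\rangle=L_k=\langle y_{1:k},\rho_k\rangle$. In particular, $\rho_n$ has orthogonal increments. Also,
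$$L_n=\min_\theta\big(\|y_{1:n}-X_n\theta\|^2+\|\theta\|^2\big)\le n,\qquad L_n-L_{n-1}=\frac{e_n^2}{1+h_n}.$$
\item (b) $h_n\to0$, $e_n=o(\sqrt n)$ and $\|\tilde r_n-\rho_n\|=o(\sqrt n)$.
\item (c) $\sum_{n\le N}e_n^2=L_N+o(N)$.
\end{description}
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

Place the vectors of all $J$ models in $\mathbb R^{d_1}\oplus\cdots\oplus\mathbb R^{d_J}\oplus\ell^2$. For convex weights the criterion in \eqref{stack} is $\|\sum_jw_j\tilde r_{j,n}\|^2$. By Lemma \ref{resid}(b),
$$
\delta_N=N^{-1/2}\max_{j\le J,\,n\le N}\big(\|\tilde r_{j,n}-\rho_{j,n}\|+|e_{j,n}|\big)\to0 .
$$

\begin{thm}\label{upperJ}
For convex weights and every stream, $\CPE_N\le4J\sqrt{\CPE_{1,N}}+o(1)$. Hence $\Phi_J(\eps)\le4J\sqrt\eps$.
\end{thm}

\begin{proof}
Let $n<N$ and $w=\hat w_n$. Since $w$ minimizes the criterion, $\|\sum_jw_j\tilde r_{j,n}\|\le\|\tilde r_{1,n}\|$. So Lemma \ref{resid}(a) gives
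$$
\sum_jw_jL_{j,n}=\Big\langle y_{1:n},\sum_jw_j\rho_{j,n}\Big\rangle\le\sqrt{NL_{1,N}}+2\delta_NN .
$$
Put $\Delta_j=L_{j,n+1}-L_{j,n}\le\delta_N^2N$ and $\Lambda=\sqrt{NL_{1,N}}+(2\delta_N+\delta_N^2)N$. If $\Lambda=0$, all the errors vanish, so assume $\Lambda>0$. Then $\sum_jw_j(L_{j,n+1}+\Lambda)\le2\Lambda$, and in particular $w_j\le2\Lambda/(L_{j,n+1}+\Lambda)$. By Cauchy--Schwarz,
$$
\Big(\sum_jw_j\sqrt{\Delta_j}\Big)^2\le2\Lambda\sum_j\frac{w_j\Delta_j}{L_{j,n+1}+\Lambda}\le4\Lambda^2\sum_j\frac{\Delta_j}{(L_{j,n+1}+\Lambda)^2}.
$$
Summed over $n<N$, the right side is at most $4\Lambda^2J\int_0^\infty(L+\Lambda)^{-2}dL=4J\Lambda$. The squared error $(y_{n+1}-\hat y_{n+1})^2$ is at most $1+\max_jh_{j,n+1}$ times the left side, and this factor tends to one. Hence $N\CPE_N\le4J\Lambda+o(N)$. Lemma \ref{resid}(c) completes the proof.
\end{proof}

For two models much more is true, because a poor model can receive weight only if its residuals correlate with those of the good one. Let $\mathcal T(B)$ be the $K\times K$ matrix $B$ with its entries above the diagonal set to zero. In operator norm,
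\begin{equation}\label{trunc}
\|\mathcal T(B)\|\le\Big(2+\frac{\log K}{\pi}\Big)\|B\| .
\end{equation}
The logarithmic order is in \citet{kwapien} and the constant $1/\pi$ is in \citet{angelos}. A short proof of \eqref{trunc} is in the Appendix.

\begin{thm}\label{upper2}
As $\eps\to0$, $\Phi_2(\eps)\le(4/\pi^2+o(1))\,\eps(\log\log(1/\eps))^2$.
\end{thm}

\begin{proof}
Fix a small $\eps$ and a stream with $\limsup\CPE_{1,N}\le\eps$. Until the last paragraph, $o(1)$ refers to $N\to\infty$, uniformly in $n\le N$. Put $a_n=\rho_{1,n}/\sqrt N$, $b_n=\rho_{2,n}/\sqrt N$ and $\ell_n=\|b_n\|^2$. Then $\|a_n\|^2\le\eps+o(1)$, and $\ell_n$ increases within $[0,1]$ by steps of size $o(1)$. Let $w_n$ be the weight on model 2. By Minkowski's inequality and Lemma \ref{resid},
\begin{equation}\label{mink}
\sqrt{\CPE_N}\le\sqrt\eps+\Big(\sum_{n<N}w_n^2(\ell_{n+1}-\ell_n)\Big)^{1/2}+o(1).
\end{equation}

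{\it Step 1: Group the times by the size of $\ell_n$.} Let $\beta=\log\log(1/\eps)$, $q=1+1/\beta$ and $\lambda_k=\beta\eps q^k$. Let $K$ be the least integer with $\lambda_K>1$. The times with $\ell_n<\lambda_0$ contribute at most $\beta\eps+o(1)$ to the sum in \eqref{mink}. The other times fall into the sets
$$\mathcal I_k=\{n<N:\lambda_k\le\ell_n<\lambda_{k+1}\},\qquad 0\le k<K,$$
and $\sum_{n\in\mathcal I_k}(\ell_{n+1}-\ell_n)\le(q-1)\lambda_k+o(1)$. Discard the empty sets, and choose $n_k\in\mathcal I_k$ to maximize $|\langle a_n,b_n\rangle|$.

For $n\in\mathcal I_k$ we have $\|a_n-b_n\|\ge(1-\beta^{-1/2})\sqrt{\lambda_k}-o(1)$. The weight $w_n$ is the point of $[0,1]$ nearest to $\langle\tilde r_1,\tilde r_1-\tilde r_2\rangle/\|\tilde r_1-\tilde r_2\|^2$. Therefore
$$
w_n\le\frac{\eps+|\langle a_{n_k},b_{n_k}\rangle|}{(1-\beta^{-1/2})^2\lambda_k}+o(1).
$$
Put $c_k^2=(q-1)/\lambda_k$, so that $\sum_kc_k^2\le q/(\beta\eps)$, and put $S^2=\sum_kc_k^2\langle a_{n_k},b_{n_k}\rangle^2$. Then \eqref{mink} gives
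\begin{equation}\label{mink2}
\sqrt{\CPE_N}\le\sqrt\eps+\sqrt{\beta\eps}+\frac{\sqrt{q\eps/\beta}+S}{(1-\beta^{-1/2})^2}+o(1).
\end{equation}

{\it Step 2: Bound $S$.} Since $a_n$ has orthogonal increments, we can write $a_{n_k}=\sum_{i\le k}\alpha_iu_i$ with orthonormal $u_i$ and $\|\alpha\|^2\le\eps+o(1)$. Let $B_{ki}=c_k\langle b_{n_k},u_i\rangle$. Then $S=\|\mathcal T(B)\alpha\|$.

By Bessel's inequality, $\|B\|^2$ is at most the norm of the Gram matrix of the vectors $c_kb_{n_k}$. By Lemma \ref{resid}(a), the entries of that matrix satisfy
$$
0\le c_kc_l\,\ell_{\min(n_k,n_l)}\le q(q-1)\,q^{-|k-l|/2}.
$$
Its row sums are at most $q(q-1)(\sqrt q+1)/(\sqrt q-1)=q(1+\sqrt q)^2$. Hence \eqref{trunc} gives
$$
S\le\sqrt q\,(1+\sqrt q)\Big(2+\frac{\log K}\pi\Big)\sqrt\eps+o(1).
$$

Substitute this in \eqref{mink2} and let $N\to\infty$. The resulting bound depends only on $\eps$. As $\eps\to0$ we have $q\to1$ and $K\le1+2\beta\log(1/\eps)$, so $\log K\le(1+o(1))\beta$. The bound is therefore at most $(2/\pi+o(1))\beta\sqrt\eps$.
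\end{proof}

\section{Derivation of worst-case streams}\label{lower}

The upper bounds used little beyond the orthogonal increments of the residuals. We now show that this is essentially the only restriction on them. All lower bounds below hold for every choice of minimizer in \eqref{stack}.

Adding a copy of model 1 to a list does not change the available stacking predictions, for any $W$ that we consider. So $\Phi_J$ is non-decreasing in $J$, as well as in $\eps$.

\subsection{From continuous time to a stream}

A \emph{program} consists of a finite design space, a function $f$ on it with $|f|\le1$, features $\phi_1,\ldots,\phi_J$, and finitely many \emph{phases} $p=0,1,\ldots$. Phase $p$ has a duration $t_p>0$ and a finite list of design points, with uniform distribution $\nu_p$. We require that $t_0=1$ and that each $\int\phi_j\phi_j'\,d\nu_0$ is nonsingular.

Lay the phases end to end on $[0,T]$, where $T=\sum_pt_p$. Let $\nu(t)$ be the distribution in force at time $t$ and put $\mu_t=\int_0^t\nu(s)\,ds$. For $t\ge1$, let $f_{j,t}$ be the least squares fit of model $j$ to $f$ in $L^2(\mu_t)$. Let $W_t$ be the set of minimizers over $W$ of
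$$
C_t(w)=\int\Big(f-\sum_jw_jf_{j,t}\Big)^2d\mu_t .
$$

The stream of the program consists of epochs $k=1,2,\ldots$. In epoch $k$, each phase in turn cycles through its list for $\lfloor t_p\,k!\rfloor$ observations. The responses are $y_n=f(x_n)$.

\begin{lem}\label{fluid}
For this stream the following hold.
\begin{description}
\item (a) If some $\theta^*$ has $\int(f-\phi_j'\theta^*)^2d\nu_p\le\eps$ for every $p$, then $\limsup\CPE_{j,N}\le\eps$.
\item (b) If $W$ is closed and convex, and each $W_t$ is nonempty and bounded, then
$$
\limsup_{N\to\infty}\CPE_N\ge\frac1T\int_1^T\!\!\int\min_{w\in W_t}\Big(f-\sum_jw_jf_{j,t}\Big)^2d\nu(t)\,dt .
$$
\end{description}
\end{lem}

\begin{proof}
See the Appendix.
\end{proof}

\subsection{Any paths with orthogonal increments can be realized}

A \emph{schedule} consists of $J$ paths $g_j(0)=0,g_j(1),\ldots,g_j(n^*)$ in a finite-dimensional Euclidean space $E$. Each path has orthogonal increments, and at step $k$ exactly one path, numbered $j_k$, moves. Adjoin a unit vector $\one\perp E$ and define
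$$
L_j(k)=\frac{\|g_j(k)\|^2}{1+\|g_j(k)\|^2},\qquad r_j(k)=L_j(k)\one+(1-L_j(k))\,g_j(k).
$$
Put $C^k(w)=\|\sum_jw_jr_j(k)\|^2$ and $\Delta_k=L_{j_k}(k)-L_{j_k}(k-1)$. Let $\omega_k$ be the least value of $w_{j_k}$ among all convex weights that minimize $(1-\tau)C^{k-1}+\tau C^k$ for some $\tau\in[0,1]$.

\begin{lem}\label{realize}
For every schedule and every $\eta>0$ there is a program whose stream has $\limsup\CPE_{j,N}\le L_j(n^*)$ for all $j$ and, for convex weights,
$$
\limsup_{N\to\infty}\CPE_N\ge\frac{\sum_k\Delta_k\omega_k^2}{1+2\sum_k\Delta_k}-\eta .
$$
\end{lem}

\begin{proof}
{\it Step 1: The program.} Direct calculation gives
$$\langle r_j(k),r_j(l)\rangle=\langle r_j(k),\one\rangle=L_j(k)\qquad(k\le l).$$
So $r_{j_k}(k)-r_{j_k}(k-1)=a_ku_k$, where $a_k=\sqrt{\Delta_k}$, the $u_k$ belonging to any one model are orthonormal, and $\langle\one,u_k\rangle=a_k$.

Let $\nu_0$ be uniform on $1+\dim E$ \emph{base points}. Identify $\mathbb R\one\oplus E$ isometrically with $L^2(\nu_0)$ so that $\one$ is the constant function $1$. Each model has parameter $\theta\in L^2(\nu_0)$, in orthonormal coordinates, and predicts $\theta(x)$ at a base point $x$. Set $f=1$ on the base points.

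Fix an integer $R$. For each step $k$ and each $i=0,\ldots,R-1$, add a design point $x_{k,i}$ with $f(x_{k,i})=0$. At this point model $j_k$ predicts $(2^i/a_k)\langle u_k,\theta\rangle$, and the other models have zero features. After phase 0, give each $x_{k,i}$, in lexicographic order, its own phase of duration $a_k^22^{-i}$. Thus $T\le1+2\sum_k\Delta_k$.

The parameter $\theta^*=\one-r_j(n^*)$ is orthogonal to all the $u_k$ of model $j$. It therefore has no error at any $x_{k,i}$, and it has error $L_j(n^*)$ under $\nu_0$. Lemma \ref{fluid}(a) gives the first assertion.

{\it Step 2: The criterion.} At time $t$ let
$$G_k=\sum_i(2^i/a_k)^2\mu_t(\{x_{k,i}\}),\qquad \tau_k=G_k/(1+G_k).$$
During the phase of $x_{k,i}$, $1+G_k$ grows from $2^i$ to $2^{i+1}$. So during step $k$, $\tau_k$ grows from $0$ to $1-2^{-R}$.

Model $j$ minimizes $\|\one-\theta\|^2+\sum_{k:j_k=j}G_k\langle u_k,\theta\rangle^2$. Its fit is therefore $\theta=\one-\sum_{k:j_k=j}\tau_ka_ku_k$. On the points of step $k$ only model $j_k$ has a nonzero residual, and its squared norm there is $a_k^2\tau_k(1-\tau_k)$. Hence, for convex weights,
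$$
C_t(w)=\Big\|\sum_lw_{j_l}\tau_la_lu_l\Big\|^2+\sum_lw_{j_l}^2a_l^2\tau_l(1-\tau_l).
$$
During step $k$ we have $\tau_l=1-2^{-R}$ for $l<k$ and $\tau_l=0$ for $l>k$. Expanding the square shows that
$$C_t=(1-\tau_k)C^{k-1}+\tau_kC^k+O(2^{-R}),$$
uniformly in $w$ and $t$. By compactness, every $w\in W_t$ then has $w_{j_k}\ge\omega_k-o(1)$ as $R\to\infty$, uniformly over the step.

{\it Step 3: The error.} During the phase of $x_{k,i}$, model $j_k$ predicts $2^i/(1+G_k)$ and the other models predict $0$. The squared error of the stack, times $dt$, is
$$w_{j_k}^2\,\frac{a_k^2\,dG_k}{(1+G_k)^2}=w_{j_k}^2\Delta_k\,d\tau_k .$$
Apply Lemma \ref{fluid}(b) and take $R$ large.
\end{proof}

The predictions counted in Step 3 lie in $[0,1]$. So clipping the stacking predictor to $[-1,1]$ does not affect the next two results.

\subsection{Three or more models}

The idea is to give two models residuals that cancel each other on past data, although the models make their new errors separately.

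\begin{thm}\label{lowerJ}
For $J\ge3$ and $0<\eps\le1$, $\Phi_J(\eps)\ge10^{-5}\min(1,J\sqrt\eps)$.
\end{thm}

\begin{proof}
Let $P=\min(\lfloor(J-1)/2\rfloor,\lfloor\eps^{-1/2}\rfloor)$ and $\lambda=10^{-3}\sqrt\eps$. Then $P\lambda\le10^{-3}$ and $P\sqrt\eps\ge\frac14\min(1,J\sqrt\eps)$. It is enough to use model 1 and $P$ pairs of other models.

{\it Step 1: The schedule.} All vectors named here are orthonormal, and each pair of models uses its own $v_i$. First move $g_1$ to $\sqrt\eps\,z_1$ and each other $g_j$ to $\sqrt\lambda\,z_j$. Then treat the pairs $(a,b)$ one after another, in three stages.
\begin{description}
\item (i) Add $-\sqrt\lambda\,z_b$ to $g_a$, and then $-\sqrt\lambda\,z_a$ to $g_b$. Now $g_a=-g_b$.
\item (ii) For $i=1,\ldots,n_0$, add $\sqrt{\lambda/n_0}\,v_i$ to $g_a$, and then $-\sqrt{\lambda/n_0}\,v_i$ to $g_b$.
\item (iii) Add $\sqrt\lambda\,z_a'$ to $g_a$, and then $\sqrt\lambda\,z_b'$ to $g_b$.
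\end{description}
Each path has orthogonal increments. Throughout, $L_1\le\min(\eps,\frac12)$ and $L_j\le4\lambda$ for $j>1$.

{\it Step 2: In stage (ii), both members of the pair have weight at least $1/4$.} When $g_a=-g_b$, we have $(r_a+r_b)/2=L_a\one$ with $L_a\le3\lambda$. So for large $n_0$ the weights $w_a=w_b=\frac12$ give $C^k\le10\lambda^2$ at every state of stage (ii). A minimizer $w$ of $(1-\tau)C^{k-1}+\tau C^k$ therefore has criterion at most $10\lambda^2$ at one of the two states $k-1$ and $k$.

At that state, only $g_1$ has a component along $z_1$. Each $j\notin\{1,a,b\}$ also has a direction of its own, either $z_j$ or $z_j'$, along which $g_j$ has component $\sqrt\lambda$. Only $g_a$ and $g_b$ have components along $z_a$, and these are $\sqrt\lambda$ and $-\sqrt\lambda$. Since every $1-L_j\ge\frac12$,
$$
\frac\eps4w_1^2+\frac\lambda4\sum_{j\notin\{1,a,b\}}w_j^2+\lambda\big(w_a(1-L_a)-w_b(1-L_b)\big)^2\le10\lambda^2 .
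$$
It follows that
$$
w_1\le0.007,\qquad\sum_{j\notin\{1,a,b\}}w_j\le\sqrt{80P\lambda}\le0.29,\qquad|w_a-w_b|\le\sqrt{10\lambda}+3\lambda\le0.11 .
$$
Hence $w_a,w_b\ge1/4$.

{\it Step 3: Add up the errors.} In stage (ii), each of $L_a$ and $L_b$ increases by $\lambda/\{(1+2\lambda)(1+3\lambda)\}\ge0.99\lambda$. So $\sum_k\Delta_k\omega_k^2\ge1.98P\lambda/16$. Also $1+2\sum_k\Delta_k\le2+16P\lambda\le2.02$. Lemma \ref{realize} gives a stream with
$$\limsup\CPE_N\ge P\lambda/17\ge10^{-5}\min(1,J\sqrt\eps).\qedhere$$
\end{proof}

\begin{rem}
If $\eps\le10^{-5}$, every model in this example has limiting error at most $4\lambda$. So for $J\le\eps^{-1/2}$, the error of stacking is at least a constant times $J$ times that of the worst model on the list.
\end{rem}

\subsection{Two models}

Here we make both estimates in Step 2 of Theorem \ref{upper2} asymptotically tight at once. As in the classical proofs that the Rademacher--Menshov inequality is sharp, the construction uses the Hilbert matrix.

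\begin{thm}\label{lower2}
As $\eps\to0$, $\Phi_2(\eps)\ge(4/\pi^2-o(1))\,\eps(\log\log(1/\eps))^2$.
\end{thm}

\begin{proof}
Fix $q>1$. Below, $o(1)$ refers to $\eps\to0$, and implied constants may depend on $q$. Let
$$K=\lfloor\log(1/\eps)/(3\log q)\rfloor,\qquad\lambda_k=\eps^{2/3}q^k,$$
so that $\eps^{2/3}\le\lambda_k\le\eps^{1/3}$ for $0\le k\le K$.

{\it Step 1: The schedule.} Let $(u_i)$ be the standard basis of $\ell^2(\mathbb Z)$ and put
$$
v_l=-\frac1\pi\sum_{i\in\mathbb Z}\frac{u_i}{l-i+1/2}.
$$
The numbers $1/\{\pi(s+1/2)\}$, $s\in\mathbb Z$, are the Fourier coefficients of a function of modulus one. So the $v_l$ are orthonormal, by Parseval's identity. Let $v_*$ be a unit vector in one further orthogonal direction. Define
$$
g_1^k=\sqrt{\eps/K}\sum_{i=1}^ku_i,\qquad g_2^k=\sqrt{\lambda_0}\,v_*+\sum_{l=1}^k\sqrt{\lambda_l-\lambda_{l-1}}\;v_l .
$$
These vectors span a finite-dimensional space, with $\|g_1^k\|^2\le\eps$ and $\|g_2^k\|^2=\lambda_k$. First move path 2 to $g_2^0$. Then, for $k=1,\ldots,K$, move path 1 to $g_1^k$ and afterwards path 2 to $g_2^k$.

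{\it Step 2: The inner products.} Let $H(n)=\sum_{s=0}^{n-1}(s+1/2)^{-1}=\log(n+1)+O(1)$. For $1\le l\le k$,
$$-\langle g_1^k,v_l\rangle=\pi^{-1}\sqrt{\eps/K}\,\{H(l)-H(k-l)\}.$$
Take $k\ge2$ and $k'\in\{k-1,k\}$, and substitute $s=k'-l$. Then
$$
-\langle g_1^k,g_2^{k'}\rangle=\frac1\pi\sqrt{\frac{(1-1/q)\eps\lambda_{k'}}K}\;\sum_{s=0}^{k'-1}q^{-s/2}\{H(k'-s)-H(s+k-k')\}.
$$
The expression in braces is $\log k+O(\log(s+2))$. Hence, with $\kappa=\sqrt{1-1/q}\,/(1-q^{-1/2})$,
\begin{equation}\label{inner}
-\langle g_1^k,g_2^{k'}\rangle=\frac\kappa\pi\sqrt{\frac{\eps\lambda_{k'}}K}\,\big(\log k+O(1)\big).
\end{equation}

{\it Step 3: The weights.} At the state $(g_1^k,g_2^{k'})$, the real number $w$ that minimizes $\|(1-w)r_1+wr_2\|^2$ is
$$
\frac{L_1(1-L_2)-(1-L_1)(1-L_2)\langle g_1^k,g_2^{k'}\rangle}{\|r_1-r_2\|^2}.
$$
The denominator is positive and at most $(\sqrt\eps+\sqrt{\lambda_{k'}})^2=(1+o(1))\lambda_{k'}$. By \eqref{inner}, uniformly over $K/\log K\le k\le K$, the minimizer is at least
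\begin{equation}\label{wlow}
(1-o(1))\,\frac\kappa\pi\sqrt{\frac\eps{K\lambda_k}}\,\log K .
\end{equation}
This quantity is less than one for small $\eps$. The minimizer of a convex combination of two strictly convex quadratics lies between their minimizers. So \eqref{wlow} is a lower bound for $\omega$ at the step in which path 2 moves to $g_2^k$.

That step has $\Delta=(1-o(1))(1-1/q)\lambda_k$, and there are $(1-o(1))K$ such steps. The sum of all the $\Delta$'s is at most $\eps+\eps^{1/3}$. Since $(1-1/q)\kappa^2=(1+q^{-1/2})^2$, Lemma \ref{realize} gives
$$
\Phi_2(\eps)\ge(1-o(1))\,\frac{(1+q^{-1/2})^2}{\pi^2}\,\eps\log^2K .
$$
Finally, $\log K\sim\log\log(1/\eps)$, and $q>1$ was arbitrary.
\end{proof}

\section{Can the constraints on the weights be relaxed?}\label{constraints}

\subsection{Without either constraint there is no guarantee}

Enlarging $W$ can only lower the minimum in \eqref{stack}. It has the opposite effect on the worst-case predictive error.

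\begin{thm}\label{free}
Let $J\ge2$ and $0<\eps\le1$. Let $W$ be $\mathbb R^J$, or $[0,\infty)^J$, or $\{w:\sum_jw_j=m\}$ with $m\ne2$. Then $\Phi_J(\eps;W)=\infty$. This remains true if every model on the list is required to have $\limsup\CPE_{j,N}\le\eps$.
\end{thm}

\begin{proof}
It is enough to take $J=2$. Put $\delta=\sqrt\eps$.

{\it Step 1: The program.} The design has two points $x_\pm$, where $f=\delta$, and $B$ blocks $\{x_{b,+},x_{b,-}\}$, where $f(x_{b,\pm})=\pm\delta$. Model $j$ has one feature that equals $1\pm\gamma_j$ at $x_\pm$ and vanishes elsewhere, with $\gamma_1\ne\gamma_2$. Model 2 also has the indicator of each block as a feature.

In phase 0, each of $x_\pm$ has mass $1/4$ and each block point has mass $1/(4B)$. Then, for $b=1,\ldots,B$, run a phase at $x_{b,+}$ followed by one at $x_{b,-}$, each of duration $1/(2B)$. So $T=2$. Lemma \ref{fluid}(a) with $\theta^*=0$ shows that both models have limiting error at most $\eps$.

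{\it Step 2: The weights.} Model 2 fits zero on every block except the current one, which has mass $O(1/B)$. Put $F(\gamma)=(1,\gamma)/(1+\gamma^2)$. Up to a term free of $w$,
$$
C_t(w)=\frac{\delta^2}2\big\|(1,0)-w_1F(\gamma_1)-w_2F(\gamma_2)\big\|^2+O(1/B)\,w_2+O(1/B)\,w_2^2 .
$$
The first term is strictly convex. Let $w^\circ$ be its minimizer over $W$. As $B\to\infty$, the minimizer of $C_t$ tends to $w^\circ$, uniformly in $t$.

We can make $|w_2^\circ|$ as large as we like. For $\mathbb R^2$ and $[0,\infty)^2$, take $\gamma_1=-1$ and $\gamma_2=\gamma$ large. The first term then vanishes at
$$w^\circ=\Big(\frac{2\gamma}{1+\gamma},\ \frac{1+\gamma^2}{1+\gamma}\Big).$$
For the sum to $m$ constraint take $\gamma_1=1$. Since $F(1)=(\frac12,\frac12)$ and $F'(1)=(-\frac12,0)$,
$$
w_2^\circ=\frac{\langle(1,0)-mF(1),\,F(\gamma_2)-F(1)\rangle}{\|F(\gamma_2)-F(1)\|^2}\sim\frac{m-2}{\gamma_2-1}\qquad\text{as }\gamma_2\to1 .
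$$

{\it Step 3: The error.} After a fraction $s$ of the phase at $x_{b,+}$, model 2 predicts $\delta s/(1+s)$ there and model 1 predicts $0$. For $s\ge1/2$, the squared error of the stack is at least $\eps(|w_2|/3-1)_+^2$. These times have total length $1/4$. Lemma \ref{fluid}(b), with $B\to\infty$, gives $\Phi_2(\eps;W)\ge\eps(|w_2^\circ|/3-1)_+^2/8$, which is unbounded.
\end{proof}

\begin{rem}
If the stacking predictor is clipped to $[-1,1]$, the same streams give error at least $(1-\sqrt\eps)^2/8$. The excluded case $m=2$ has no useful guarantee either. Stacking copies of the intercept model on the stream $y_n\equiv1$ gives limiting error $(m-1)^2=1$, while the model itself has limiting error zero.
\end{rem}

\subsection{Stacking need not be asymptotically Bayes for deterministic designs}

Keep the design sequence of a program, and adopt the belief model $Y_n=f(x_n)+\xi_n$, where the $\xi_n$ are i.i.d.\ with mean zero and variance $\sigma^2<\infty$. This is an $\mathcal M$-complete problem with a finite design space. The posterior risk of a prediction $\hat y$ at $x_n$ is $\sigma^2+(f(x_n)-\hat y)^2$. We call the second term the excess risk.

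\begin{cor}\label{complete}
Under this belief model, the lower bounds in Theorems \ref{lowerJ}, \ref{lower2} and \ref{free} hold almost surely, with excess risk in place of squared error both for stacking and for the models. In particular, there are two models and a deterministic design for which, almost surely,
$$
\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\big\{\text{posterior risk of }\hat y_n-\text{posterior risk of the Bayes action}\big\}>0 .
$$
Here both stacking and the Bayes action use convex weights.
\end{cor}

\begin{proof}
The Appendix shows that Lemma \ref{fluid} holds almost surely for excess risk, and the three theorems depend on the stream only through that lemma. The Bayes action does at least as well as model 1 at each $n$. So for small $\eps$ the last assertion follows from Theorem \ref{lower2}.
\end{proof}

\section{Discussion}\label{discussion}

For Gaussian linear models and squared error, we have found the worst-case error of convex stacking with its sharp asymptotic constant for two models, and up to a constant factor for $3\le J\le\eps^{-1/2}$. A third model raises that error from nearly $\eps$ to order $\sqrt\eps$. Dropping either constraint removes the guarantee altogether.

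The cause is refitting. A leave-one-out residual records how well a model explains an observation after it has seen all the later ones. Two models can therefore cancel each other's errors in hindsight without ever having done so in prediction. The lower bounds use only the limit $C_t$ of the criterion, so they also apply to Mallows' criterion and to leave-$k$-out cross-validation with fixed $k$. Rules that score the forecasts actually issued, such as the exponential weights of Section 1, avoid the problem.

The results concern the upper limit in $N$ and the worst case over model dimensions, and the bad designs have drifting empirical distributions. They do not conflict with optimality results for randomly sampled data. Corollary \ref{complete} refutes the general claim that stacking is asymptotically Bayes for deterministic designs when the truth lies outside the list. It does not address the convergence theorems of \citet{le} as statements about data drawn from the listed models. We have not found the sharp constant for $J\ge3$, the worst case for given dimensions, or the analogue for the logarithmic score.

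\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{resid}}

Write $\phi_i=\phi(x_i)$.

(a) The posterior mean minimizes the penalized sum of squares, whose minimum is $\|\rho_n\|^2$. Taking $\theta=0$ gives $L_n\le\sum_{i\le n}y_i^2$. The normal equations are $\theta_k=X_k'r_k$. So for $k\le n$,
$$
\langle\rho_k,\rho_n\rangle=r_k'X_k\theta_n+r_k'(y_{1:k}-X_k\theta_n)=r_k'y_{1:k},
$$
and the case $n=k$ identifies this with $L_k$. With $u=\theta-\theta_{n-1}$, the penalized sum of squares at time $n$ is $L_{n-1}+u'A_{n-1}u+(e_n-\phi_n'u)^2$. Its minimum is $L_{n-1}+e_n^2/(1+h_n)$.

(b) The matrices $A_n^{-1}$ decrease to a positive semidefinite limit $D$, and
$$\sum_{i\le n}\phi_i'D\phi_i\le\operatorname{tr}(DA_n)\le d .$$
So $\phi_n'D\phi_n\to0$. Since the $\phi_n$ are bounded, $h_n\to0$.

For a fixed vector $v$, let $v_{>k}$ be its projection on the closed span of the increments of $\rho$ after time $k$. For $n\ge k$,
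$$|\langle v,\rho_n\rangle|\le|\langle v,\rho_k\rangle|+\|v_{>k}\|\sqrt{L_n},$$
and $\|v_{>k}\|\to0$ by Bessel's inequality. So every fixed coordinate of $\rho_n$ is $o(\sqrt n)$. In particular $\theta_n=o(\sqrt n)$, and hence $e_n=o(\sqrt n)$.

By the Sherman--Morrison formula, $\tilde r_{n,i}=r_{n,i}\{1+\phi_i'(A_n-\phi_i\phi_i')^{-1}\phi_i\}$. Since $A_n-\phi_i\phi_i'\succeq A_{i-1}$, we get $|\tilde r_{n,i}-r_{n,i}|\le h_i|r_{n,i}|$. For each fixed $k$, therefore,
$$\|\tilde r_n-\rho_n\|^2\le o(n)+L_n\sup_{i>k}h_i^2 .$$
Now let $k\to\infty$.

(c) By (a), $\sum_{n\le N}e_n^2-L_N=\sum_{n\le N}h_n(L_n-L_{n-1})$. This is $o(N)$ because $h_n\to0$ and $L_N=O(N)$.

Apart from the bound $L_n\le n$, the proof uses only $\sum_{i\le n}y_i^2=O(n)$ and $y_n=o(\sqrt n)$.

\subsection*{Proof of \eqref{trunc}}

For $1\le s<K$ we have
$$\cot(x/2)\sin(sx)=1+2\sum_{l=1}^{s-1}\cos(lx)+\cos(sx).$$
Average over $x=\pi r/K$ with $r$ odd and $0<r<2K$. The cosines average to zero, so for $|s|<K$,
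$$
1_{\{s\ge0\}}=\frac12+\frac12\,1_{\{s=0\}}+\frac1{2K}\sum_{r\text{ odd}}\cot\frac{\pi r}{2K}\,\sin\frac{\pi rs}K .
$$
Take $s=k-i$. Multiplying each $B_{ki}$ by $1_{\{k=i\}}$ does not increase the operator norm. Neither does multiplying by $\sin(x(k-i))$, since the result is an average of two matrices of the form $UBV$ with $U$ and $V$ unitary. The coefficients of the sines have absolute sum
$$
\frac1K\sum_{r\text{ odd},\,r<K}\cot\frac{\pi r}{2K}\le\frac2\pi\sum_{r\text{ odd},\,r<K}\frac1r\le\frac{2+\log K}\pi .
$$
Since $1+2/\pi<2$, \eqref{trunc} follows.

\subsection*{Proof of Lemma \ref{fluid}}

(a) Only $o(N)$ of the first $N$ observations lie in incomplete cycles. So $L_{j,N}\le\|\theta^*\|^2+\eps N+o(N)$, and Lemma \ref{resid}(c) applies.

(b) Let $N_k$ be the time at which epoch $k$ ends. Then $N_{k-1}/k!\to0$ and $N_k/k!\to T$. Fix $t\in(1,T)$ interior to a phase, and let $n=N_{k-1}+t\,k!+O(1)$.

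The counting measure of $x_1,\ldots,x_n$, divided by $k!$, tends to $\mu_t$. So $A_{j,n}/k!$ has a nonsingular limit, $\hat f_{j,n}\to f_{j,t}$, and all leverages are $O(1/k!)$. Hence the criterion in \eqref{stack}, divided by $k!$, converges coefficientwise to $C_t$.

For $\eta>0$, $C_t$ exceeds its minimum by a positive margin on the compact set $\{w\in W:\operatorname{dist}(w,W_t)=\eta\}$. By convexity, for large $k$ no minimizer in \eqref{stack} lies at distance $\eta$ or more from $W_t$. Thus $\operatorname{dist}(\hat w_n,W_t)\to0$.

Let $Z_k(t)$ be the mean squared error of stacking over the complete cycle of epoch $k$ that contains observation $N_{k-1}+\lceil t\,k!\rceil$. Put $Z_k(t)=0$ if there is no such cycle. We have shown that $\liminf_kZ_k(t)$ is at least the inner integral in the lemma. Also $\int_1^TZ_k(t)\,dt\le N_k\CPE_{N_k}/k!$. Fatou's lemma completes the proof.

\subsection*{Lemma \ref{fluid} with noise}

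Almost surely, $\sum_{i\le n}\xi_i^2=n\sigma^2+o(n)$, $\xi_n=o(\sqrt n)$, and the sum of the first $n$ noise terms restricted to any one design point is $o(n)$.

In (b), the fits then have the same limits. Deleting observation $i$ changes the fit at $x_i$ by $O((1+|\xi_i|)/k!)$. So the normalized criterion tends to $C_t+t\sigma^2$, which has the same minimizers as $C_t$. The rest of the proof is unchanged.

In (a), Lemma \ref{resid} still applies, and comparison with $\theta^*$ gives
$$\sum_{n\le N}e_{j,n}^2\le(\eps+\sigma^2)N+o(N).$$
Write $e_{j,n}=D_n+\xi_n$, where $D_n=f(x_n)-\hat f_{j,n-1}(x_n)$ depends only on the past. The strong law for martingales gives $\sum_{n\le N}D_n\xi_n=o(\sum_{n\le N}D_n^2)+O(1)$ almost surely. Hence $\limsup N^{-1}\sum_{n\le N}D_n^2\le\eps$.

\end{document}
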